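# A Simpler Exact Algorithm for the k-Center Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of the theorem of Agarwal and Procopiuc that the k-center problem in $\mathbb{R}^d$ can be solved in $n^{O(k^{1-1/d})}$ time. The algorithm shifts a grid whose cells can each be covered by $k/2$ balls, guesses the balls of the solution that the grid cuts, and calls itself on each cell with parameter $k/2$. It needs no sweep, dynamic programming, exchange argument, or separator theorem. One argument handles every fixed dimension $d\ge2$, every $L_p$ metric, and both the continuous and the discrete problem. It uses polynomial space and does not assume general position.

## 1 Introduction

Covering a point set by a few small balls is one of the basic ways to cluster it. The problem is NP-hard already in the plane [16], but in fixed dimension one can do much better than trying all $n^{O(k)}$ solutions. In this paper we show that the best known asymptotic bound follows from a single grid-shifting step, applied recursively.

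**Problem statement and our model.** We are given a set $S$ of $n$ points in $\mathbb{R}^d$ and an integer $k$. Distances are measured in a fixed norm, for example $L_p$ with $1\le p\le\infty$. The *k-center problem* asks for the smallest $r$ such that $k$ closed balls of radius $r$ cover $S$, together with these balls. The *discrete* problem allows only balls centered at points of $S$. We call a ball *admissible* if the version under consideration allows it.

The dimension is a constant. We assume $k<n$ and $d\ge 2$, since $k\ge n$ is trivial and on the line a greedy scan decides each radius. We use a real RAM that can compare distances, and find the smallest ball enclosing at most $d+1$ points, in constant time. Ties between such balls are broken lexicographically by center. For $L_p$ with $p$ rational or infinite, these are algebraic problems of constant size.

**Previous results.** Hwang et al. [11] solved the planar Euclidean problem in $n^{O(\sqrt k)}$ time; see Marx and Pilipczuk [13] for an approach through Voronoi diagrams. Agarwal and Procopiuc [1] obtained the bound $n^{O(k^{1-1/d})}$ in $\mathbb{R}^d$. Their proof singles out a lexicographically optimal cover, solves thin strips by the sweep of Gonzalez [8], and assembles thick strips by a second dynamic program. Under the Exponential Time Hypothesis, the order of their exponent is optimal for both the discrete [6] and the continuous [3] Euclidean problem.

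The literature offers two other routes to this bound. The first uses balanced separators [5, 9, 18]. One takes a smallest box or ball holding a fixed fraction of the solution, proves that its dilates are balanced, and finds a dilate whose boundary is cheap. Shahrokhi [17] pierces fat objects in this way in $n^{O(k^{1-1/d})}$ time and polynomial space, and this includes covering by congruent balls.

The second route applies the shifting technique of Hochbaum and Maass [10] once, and then runs a separate algorithm on the pieces. Marx and Sidiropoulos [14] do this for packing unit balls, with a sweep as the second algorithm. Cáceres et al. [4] give a second algorithm suitable for covering, a separator recursion that takes $n^{O(\ell^{d-1})}$ time in a box of side $\ell$. If the pieces are instead solved by brute force, one shift gives only the exponent $k^{1-1/(d+1)}$. Marin and Watrigant [12] use the analogous one-step trade-off for other problems.

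**Our results.** In Section 2 we reprove the theorem of [1] by showing that the second route needs no second algorithm. If the side of the grid is a small enough multiple of $k^{1/d}$, then each cell can be covered by $k/2$ balls, whatever points it contains. A cell is therefore an instance of the same problem with half the parameter. Some shift of this grid cuts only $O(k^{1-1/d})$ balls of an optimal cover, so
$$T(k)\le n^{O(k^{1-1/d})}\,T(k/2).$$
We never have to find a balanced cut, or to bound the local density of an optimal cover.

The two facts about grids that we use (Lemma 2.3) go back to Hochbaum and Maass, and shifting at several scales is familiar from approximation schemes [2, 5]. Our contribution is the exact recursion on $k$, which we have not seen elsewhere.

For the planar $L_\infty$ case, [1] also states the explicit bound $O(n^{8\sqrt k+10})$. Our recursion has a larger constant in the exponent. So that nothing is lost, the appendix proves the bound $O(n^{6\sqrt k+9})$ for this case by a short version of the known sweep. Section 2 does not depend on it.

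## 2 The Exact Algorithm

We begin with the usual reduction to a finite covering problem. Its proof is the standard lexicographic use of Helly's theorem [15]: a finite family of convex sets in $\mathbb{R}^{d+1}$ with empty intersection has a subfamily of at most $d+2$ sets with empty intersection.

**Lemma 2.1** *In polynomial time we can list $O(n^{d+1})$ admissible balls with the following property. If a nonempty set $X\subseteq S$ lies in an admissible ball of radius $r$, then it lies in a listed ball of radius at most $r$.*

**Proof:** For the discrete problem, list the ball with center $s$ and radius $\|s-t\|$ for all $s,t\in S$.

For the continuous problem, represent a ball by the point $(r,x)\in\mathbb{R}^{d+1}$ formed by its radius and center. The balls containing $s$ form the closed convex set $K_s=\{(r,x):\|x-s\|\le r\}$. Let $v(X)$ be the lexicographically smallest point of $\bigcap_{s\in X}K_s$. It exists because bounding $r$ makes this set compact.

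The points lexicographically smaller than $v(X)$ form a nonempty convex set $\Lambda$ disjoint from $\bigcap_{s\in X}K_s$. Apply Helly's theorem to $\Lambda$ and these sets $K_s$. The resulting subfamily must include $\Lambda$, so $v(X)=v(Y)$ for some nonempty $Y\subseteq X$ with $|Y|\le d+1$. It thus suffices to list $v(Y)$ for all nonempty $Y\subseteq S$ of at most $d+1$ points. □

Hence the optimal radius is the radius of a listed ball, and it is positive because $k<n$. We test the positive listed radii in increasing order. Fix one of them, $r$, and let $\Gamma$ be the family of sets $B\cap S$, where $B$ is a listed ball of radius at most $r$. We call these sets *candidates*. By Lemma 2.1, $r$ is feasible if and only if at most $k$ candidates cover $S$.

Normalize the norm so that $\|x\|_\infty\le\|x\|\le\lambda\|x\|_\infty$ for an integer constant $\lambda$; for $L_p$ we can take $\lambda=d$. Scale $S$ so that $r=1/2$, and put $c=(2\lambda)^d$. All cubes below are axis-parallel. We use only two geometric properties of $\Gamma$:

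**(A)** Two points of the same candidate differ by at most 1 in each coordinate.

**(B)** The points of $S$ in any unit cube can be covered by at most $c$ candidates.

Property (A) is immediate. For (B), divide the cube into $c$ subcubes of side $1/(2\lambda)$. The points of $S$ in a subcube lie in the admissible ball of radius $1/2$ centered at any one of them, and hence in a candidate.

### 2.1 The Decision Procedure in $\mathbb{R}^d$

A *cover* of $P\subseteq S$ is a subfamily of $\Gamma$ whose union contains $P$. Let $\tau(P)$ be the size of a smallest cover. By (B), $\Gamma$ itself is always a cover.

**Definition 2.2** For integers $0\le a<w$, the grid $G(w,a)$ is the partition of $\mathbb{R}^d$ into the *cells*
$$(a,\ldots,a)+wz+[0,w)^d,\qquad z\in\mathbb{Z}^d.$$
The grid *cuts* a candidate if that candidate has points in two different cells.

**Lemma 2.3** *Let $w\ge1$ be an integer.*

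*(i) For every $\mathcal{C}\subseteq\Gamma$, some grid $G(w,a)$ cuts at most $d|\mathcal{C}|/w$ members of $\mathcal{C}$.*

*(ii) If $P\subseteq S$ lies in one cell of a grid $G(w,a)$, then $\tau(P)\le cw^d$.*

**Proof:** (i) Let $l_i$ and $u_i$ be the smallest and largest $i$th coordinates in a nonempty candidate. If $G(w,a)$ cuts the candidate, then one of the $d$ intervals $(l_i,u_i]$ contains an integer congruent to $a$ modulo $w$. By (A), each interval contains at most one integer. So each candidate is cut by at most $d$ of the $w$ grids, and the claim follows by averaging over $a$.

(ii) A cell consists of $w^d$ unit cubes. Apply (B) to each. □

**Decision Algorithm.** The procedure $\mathrm{Cover}(P,k)$ takes a set $P\subseteq S$ and a real number $k\ge1$.

1. If $k<2c$, try all families of at most $k$ candidates. Return a smallest one that covers $P$, or $\Gamma$ if none does.

2. Otherwise let $w=\lfloor (k/(2c))^{1/d}\rfloor$. For every $a\in\{0,\ldots,w-1\}$ and every $D\subseteq\Gamma$ with $|D|\le dk/w$, split the points of $P$ not covered by $D$ into nonempty parts $P_1,\ldots,P_q$ according to the cells of $G(w,a)$, and form
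$$D\ \cup\ \mathrm{Cover}(P_1,k/2)\ \cup\cdots\cup\ \mathrm{Cover}(P_q,k/2).$$
Return a smallest of the families so formed.

**Lemma 2.4** *$\mathrm{Cover}(P,k)$ always returns a cover of $P$. If $\tau(P)\le k$, it returns a smallest cover.*

**Proof:** We use induction on the recursion. Both claims are clear in Step 1, and every family formed in Step 2 covers $P$.

Suppose that Step 2 is executed and $\tau(P)\le k$. Let $\mathcal{C}$ be a smallest cover of $P$. Choose $a$ by Lemma 2.3(i), and let $D$ consist of the members of $\mathcal{C}$ cut by $G(w,a)$. Then $|D|\le dk/w$, so the algorithm tries the pair $(a,D)$. The members of $\mathcal{C}\setminus D$ cover $P_1\cup\cdots\cup P_q$, and none of them meets two parts. Therefore
$$|D|+\tau(P_1)+\cdots+\tau(P_q)\le|\mathcal{C}|.$$
By Lemma 2.3(ii), $\tau(P_j)\le cw^d\le k/2$ for each $j$. By induction, the call on $P_j$ returns exactly $\tau(P_j)$ candidates. So the cover formed for $(a,D)$ has at most $|\mathcal{C}|$ members. □

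Thus $r$ is feasible if and only if $\mathrm{Cover}(S,k)$ returns at most $k$ candidates. In that case their balls are a solution.

Let $T(k)$ be the largest running time of $\mathrm{Cover}(P,k)$ over all $P\subseteq S$. Step 1 takes polynomial time. In Step 2 we have $\frac12(k/(2c))^{1/d}\le w\le n$, so the number of pairs $(a,D)$ is at most
$$w\,(|\Gamma|+1)^{dk/w}=n^{O(k^{1-1/d})}.$$
Each pair requires polynomial work and at most $n$ recursive calls. Hence $T(k)\le n^{\alpha k^{1-1/d}}\,T(k/2)$ for a constant $\alpha$. When we unfold this recurrence, the exponents add up to at most
$$\alpha\sum_{j\ge0}(k/2^j)^{1-1/d}\ \le\ \alpha k^{1-1/d}\sum_{j\ge0}2^{-j/2}\ <\ 4\alpha k^{1-1/d}.$$
The recursion has depth $O(\log k)$, and each call needs only polynomial space. Since we test polynomially many radii, we obtain the following.

**Theorem 2.5** *For every fixed dimension $d$ and every fixed norm, in particular every $L_p$ with $1\le p\le\infty$, the k-center and discrete k-center problems for $n$ points in $\mathbb{R}^d$ can be solved in $n^{O(k^{1-1/d})}$ time and polynomial space.*

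**Remark 2.6** The proof also covers the other metrics of [1, Remark 2.11], whose balls have constant complexity, constant aspect ratio, and a constant covering number. Precisely, let $\rho$ be a continuous semialgebraic metric of constant description complexity. Suppose that for each $r>0$, in a suitable unit of length, every ball of radius $r$ fits in a unit cube and every unit cube is covered by $O(1)$ such balls. For the discrete problem, take the covering balls to have radius $r/2$, so that each can be doubled and recentered at an input point. Given Lemma 2.1, these hypotheses yield (A) and (B).

To obtain Lemma 2.1 without convexity, put $K_s=\{(r,x):\rho(x,s)\le r\}$. Compute a cylindrical algebraic decomposition of $\mathbb{R}^{d+1}$ over the $r$-axis in which every $K_s$ is a union of cells, and list a sample point of each cell with $r\ge0$. In fixed dimension and degree this takes polynomial time [7], so the list has polynomial size, which is all we need. The cell containing a smallest ball for $X$ lies in $\bigcap_{s\in X}K_s$, and it projects to a point or an open interval of the $r$-axis. Minimality rules out the interval, so its sample point is also a smallest ball for $X$.

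**Remark 2.7** Locating points in a grid does not require the floor function. After computing $\Gamma$, sort $S$ along each axis and shorten to 2 every longer gap between consecutive coordinates. This preserves (A) and (B). After a translation it places $S$ in $[0,2n]^d$, where cells can be found by comparisons.

## A Appendix: The Constant in the Plane

Here we recover the explicit exponent of [1, Theorem 2.9], with a small improvement. The method is one shift followed by a sweep, as in [8, 14], and we claim no novelty for it.

**Theorem A.1** *The k-center problem in $(\mathbb{R}^2,L_\infty)$ can be solved in $O(n^{6\sqrt k+9})$ time.*

**Proof:** A set fits in a square of side $2r$ exactly when its $L_\infty$ diameter is at most $2r$. So a binary search over the pairwise distances leaves $O(\log n)$ decision problems, each of which we scale to unit squares. Let $\Gamma$ consist of the at most $n^2$ sets $S\cap([x,x+1]\times[y,y+1])$, where $x$ is the abscissa of an input point and $y$ is the ordinate of an input point. Every subset of $S$ that fits in a unit square lies in one of these candidates.

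Put $w=\lceil\sqrt k\,\rceil$ and $b=\lfloor3\sqrt k\rfloor+2$. For each $a\in\{0,\ldots,w-1\}$, divide the plane into the strips $a+jw\le y<a+(j+1)w$, for $j\in\mathbb{Z}$. Number the points $s_1,\ldots,s_n$ strip by strip, and from left to right within a strip, breaking ties arbitrarily. Let $S_i=\{s_1,\ldots,s_i\}$. Form a directed graph whose nodes are the sets
$$S_i\cup\bigcup D,\qquad 0\le i\le n,\quad D\subseteq\Gamma,\quad |D|\le b.$$
For $C\in\Gamma$, there is an arc from $X$ to $X\cup C$ whenever both sets are nodes. We accept if, for some $a$, there is a path of at most $k$ arcs from $\emptyset$ to $S$. Such a path gives a cover of size at most $k$.

Conversely, let $\mathcal{C}$ be a smallest cover, and suppose $|\mathcal{C}|\le k$. As in Lemma 2.3(i), we can choose $a$ so that at most $k/w$ members of $\mathcal{C}$ meet two strips. Say that a member *straddles* $i$ if it meets both $S_i$ and $S\setminus S_i$. A straddling member contained in one strip lies in the strip of $s_i$, within horizontal distance 1 of $s_i$. This region can be covered by $2w$ unit squares, so by minimality there are at most $2w$ such members. In total, at most $\lfloor k/w\rfloor+2w\le b$ members straddle $i$.

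Order $\mathcal{C}$ as $C_1,C_2,\ldots$ by the index of the first point of each member, and let $s_i$ be the first point of $C_j$. No later member contains a point preceding $s_i$, so $C_1\cup\cdots\cup C_j$ contains $S_i$. Each of $C_1,\ldots,C_j$ meets $S_i$, and hence either lies in $S_i$ or straddles $i$. Therefore every union $C_1\cup\cdots\cup C_j$ is a node, and these unions give the required path.

There are $O(n^{2b+1})$ nodes, which we store as $n$-bit strings in a trie. Breadth-first search spends $O(n^3)$ time per node. Over all offsets and radii the time is $O(n^{2b+4}\sqrt k\log n)=O(n^{6\sqrt k+9})$. □
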